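\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\true}{u^{\dag}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\Sigma_0}
\newcommand{\im}{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{3DVAR Can Blow Up Where The Kalman Filter Is Minimax:\\ A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical linear inverse problem can be solved by the Kalman filter or, more cheaply, by 3DVAR, which never updates the covariance. Under a two-sided link condition between the prior and the forward operator, the two filters obey the same bias bounds. This paper asks whether convergence of the Kalman filter is by itself enough to make 3DVAR converge.

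It is not, and we determine the loss. If the Kalman filter recovers every truth, its bias operators are bounded by some $L\ge1$. Measure smoothness so that the Cameron--Martin space has order one. Then 3DVAR obeys the Kalman bias bound above the smoothness $s_L=\arccos(1/L)/(\pi-\arcsin(1/L))<1/2$. The threshold is sharp for every $L>1$, and we find the exact worst-case exponent below it. An arbitrarily small gap in the link condition allows problems on which the Kalman filter is minimax, while 3DVAR blows up algebraically for a fixed truth. Neither tuning nor iterate averaging restores consistency. We also characterize the non-increasing parameter sequences for which 3DVAR always inherits the stability of the Kalman filter, and show that no loss occurs for exponentially decaying spectra.
\end{abstract}

\section{Introduction}\label{se_intro}

In large inverse problems, updating the covariance is the expensive part of a filter, and a common remedy is to freeze it. It is therefore useful to know when this can be done safely. We study the question for the linear problem
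\begin{equation}\label{eq:base}
y=A\true+\eta,\qquad \eta\sim\mathcal N(0,\gamma^2I),
\end{equation}
with $A:X\to Y$ a compact injective operator between separable Hilbert spaces. Iglesias, Lin, Lu and Stuart \cite{ILLS} solve \eqref{eq:base} by filtering the artificial dynamics
\begin{equation}\label{eq:dyn}
u_n=u_{n-1},\qquad y_n=Au_n+\eta_n .
\end{equation}
In their {\bf Data Model 1} the $y_n$ are independent copies of $y$. In their {\bf Data Model 2} one copy is used repeatedly. For a prior covariance proportional to $\Sg$, and under the link condition $\|Ax\|\asymp\|\Sg^{a/2}x\|$, they prove the same bias bound for the Kalman filter and for 3DVAR. They favour 3DVAR on grounds of cost, but note from their experiments that the covariance update appears to stabilize the error.

The link condition makes both filters stable at once, so it cannot reveal a difference in their stability. We therefore ask:
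\begin{quote}
{\em If the Kalman filter recovers every truth, which truths must 3DVAR recover, and how fast?}
\end{quote}
We answer this for truths in $\mathcal D(\Sg^{-s/2})$, $0\le s\le1$. With no link condition at all, the bias of 3DVAR tends to zero whenever $s\ge1/2$. For $s<1/2$ its square is $o(n^{1/2-s})$, and the exponent $1/2-s$ cannot be lowered. Theorems \ref{thm:upper} and \ref{thm:lower} give the full answer, in terms of the stability constant of the Kalman filter and the gap between an upper and a lower link exponent.

The closest earlier results are the following. Lu, Niu and Werner \cite{LNW} compare the two filters in continuous time, for commuting operators. Jones and Simpson \cite{JS} observe that the variance of 3DVAR does not vanish at a fixed parameter. Under the assumptions of \cite{ILLS} they repair this by averaging the iterates, and in the diagonal case they come arbitrarily close to the minimax rate of \cite{KVZ}. Math\'e \cite{M} treats the Gaussian posterior for non-commuting operators under general two-sided link conditions. In deterministic regularization the two filters are ordinary and iterated Tikhonov regularization in a Hilbert scale \cite{N,EHN,HG}. Jin and Tautenhahn \cite{JT} show that the iteration needs only the lower link inequality when $s\ge1$. For $s<1$ their analysis uses two matching inequalities, as does that of oversmoothing penalties in \cite{HP}. To our knowledge, the question above has not been posed, and no problem separating the two filters in this way has been given.

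We borrow several ideas. In the language of operator theory, we compare sectoriality of $M=\Sg A^*A$ with boundedness of the discretized semigroup generated by $-M$. These properties are well known to differ for general operators \cite{Ha}. The issue here is how much they can differ for a product of two positive operators. Our upper bound widens a sector by complex interpolation, a device due to Stein \cite{St}. Our example uses the non-normality created by exponentially weighting a Toeplitz matrix \cite{TE}, together with quotient norms of a Hardy space, as in \cite{Sa}.

Section \ref{se_filters} recalls the filters, and Section \ref{se_ass} contains the assumptions and two general estimates. Section \ref{se_kf} treats the Kalman filter. Section \ref{se_3dvar} states the main results, which concern 3DVAR. Section \ref{se_ex} constructs the extremal problems, and Section \ref{se_con} concludes. Proofs are collected in the Appendix.

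\section{Filters And Their Bias Operators}\label{se_filters}

\subsection{Filter Definitions}

Throughout, $\Sg$ is a positive, injective, trace class operator on $X$. By translation we may start all filters at zero. The Kalman filter for \eqref{eq:dyn}, with $C_0=\frac{\gamma^2}{\alpha}\Sg$, is
\begin{align*}
K_n&=C_{n-1}A^*(AC_{n-1}A^*+\gamma^2I)^{-1},\\
m_n&=m_{n-1}+K_n(y_n-Am_{n-1}),\qquad C_n=(I-K_nA)C_{n-1}.
\end{align*}
Given deterministic parameters $\alpha_n>0$, 3DVAR is
\[
\mathcal K_n=\Sg A^*(A\Sg A^*+\alpha_nI)^{-1},\qquad
\zeta_n=\zeta_{n-1}+\mathcal K_n(y_n-A\zeta_{n-1}).
\]
We call it {\em classical} if $\alpha_n\equiv\alpha$. The general case is the variant considered in \cite{ILLS}. {\em Averaged} 3DVAR \cite{JS} is the mean $\bar\zeta_n=\frac1n\sum_{k=1}^n\zeta_k$ of the classical iterates. We write
\[
h_j=\frac1{\alpha_j},\qquad \sigma_n=\sum_{j=1}^nh_j,\qquad f_n(\lambda)=\prod_{j=1}^n\frac1{1+h_j\lambda}.
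\]

\subsection{Stability of Filters}

Put $B=A\Sg^{1/2}$, $H=B^*B$ and $M=\Sg A^*A$. The operator $H$ is compact, positive and injective. We complexify the spaces when needed. Whenever $I+zH$ is invertible, in particular for $z\notin(-\infty,0)$, the operator $R(z)=(I+zM)^{-1}$ exists and
\begin{equation}\label{eq:R}
\begin{aligned}
R(z)&=I-z\Sg^{1/2}(I+zH)^{-1}B^*A,\\
R(z)\Sg^{1/2}&=\Sg^{1/2}(I+zH)^{-1}.
\end{aligned}
\end{equation}
Since $I-\mathcal K_jA=R(h_j)$, the error formulae of \cite{ILLS} read
\begin{align}
m_n-\true&=-R(n/\alpha)\true+\Sg^{1/2}(\alpha I+nH)^{-1}B^*\sum_{j=1}^n\eta_j,\label{eq:errK}\\
\zeta_n-\true&=-P_n\true+\sum_{j=1}^nh_j\Sg^{1/2}\prod_{l=j}^n(I+h_lH)^{-1}B^*\eta_j,\label{eq:err3}
\end{align}
where $P_n=f_n(M)$. The bias operator of $\bar\zeta_n$ is $\bar P_n=\frac1n\sum_{k=1}^nP_k$. In each case the mean squared error (MSE) is the squared bias plus the variance.

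\begin{proposition}\label{prop}
Fix $\alpha,\gamma>0$. Under Data Model 1, $\E\|m_n-\true\|^2\to0$ for every $\true\in X$ if and only if $\sup_{t>0}\|R(t)\|<\infty$. This condition holds if the bias of classical 3DVAR is bounded in $n$ for every $\true\in X$.
\end{proposition}

Stability thus always passes from 3DVAR to the Kalman filter. The rest of the paper concerns the other direction.

\section{Main Assumptions and General Estimates}\label{se_ass}

\subsection{Assumptions}

Positive constants $c,C$ may depend on the operators and on the exponents involved, but never on $n$, $\alpha$ or the $\alpha_j$.

\begin{assumption}\label{a1}
For some $0\le b\le a\le\infty$ with $b<\infty$, and some $0\le s\le1$:
\begin{description}
\item[(i)] $C^{-1}\|\Sg^{a/2}x\|\le\|Ax\|\le C\|\Sg^{b/2}x\|$ on $X$, the left inequality being omitted if $a=\infty$;
\item[(ii)] $\|\true\|_s:=\|\Sg^{-s/2}\true\|<\infty$.
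\end{description}
\end{assumption}

\begin{assumption}\label{a2}
There is $L\in[1,\infty)$ with $\|R(t)\|\le L$ for all $t>0$.
\end{assumption}

We use the abbreviations
\begin{gather*}
\mu=\frac1{a+1},\qquad \nu=\frac1{b+1},\qquad \Delta=\nu-\mu,\\
\phi_L=\arcsin\frac1L,\qquad s_L=\frac{\pi/2-\phi_L}{\pi-\phi_L}.
\end{gather*}
For example $s_1=0$, $s_{\sqrt2}=1/3$ and $s_2=2/5$, and $s_L\uparrow1/2$ as $L\to\infty$.

Item (i) with $a=\infty$, $b=0$ holds for every problem. With $a=b$ it is the link condition of \cite{ILLS}, and then Assumption \ref{a2} is automatic by \eqref{eq:wide} below. Assumption \ref{a2} also holds, with $L=1$, whenever $\Sg$ and $A^*A$ commute. For minimax statements we use the prior of \cite{KVZ,ILLS}, without requiring it to commute with $A^*A$.

\begin{assumption}\label{a3}
$\Sg e_i=\lambda_ie_i$ with $\lambda_i=i^{-1-2\epsilon}$, for an orthonormal basis $\{e_i\}$ and some $\epsilon>0$. Moreover $0<a<\infty$. We put $p=a(1+2\epsilon)/2$ and $\beta=s(1+2\epsilon)/2$, so that $\|u\|_s^2=\sum_ii^{2\beta}\langle u,e_i\rangle^2$.
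\end{assumption}

\subsection{Properties of the Bias Operators}

The first lemma bounds the Kalman bias at complex times. The second converts such bounds into bounds for 3DVAR.

\begin{lem}[Complex times]\label{lem:res}
Let Assumption \ref{a1}(i) hold, and let $0\le s\le1$ and $\phi<\pi$. Then
\begin{equation}\label{eq:wide}
\|R(z)\Sg^{s/2}\|^2\le C(1+|z|)^{-s\mu+(1-s)\Delta},\qquad|\arg z|\le\phi .
\end{equation}
If Assumption \ref{a2} also holds and $\phi_0<\phi_L$, then
\begin{equation}\label{eq:narrow}
\|R(z)\Sg^{s/2}\|^2\le C(1+|z|)^{-s\mu},\qquad|\arg z|\le\phi_0 .
\end{equation}
\end{lem}

\begin{lem}[Transfer to 3DVAR]\label{lem:contour}
Let $0<\phi<\pi$ and $|\omega|\le1/2$. Suppose that $\|R(z)\Sg^{s/2}\|\le C_1(1+|z|)^{\omega}$ for $|\arg z|\le\phi$, and that
\begin{equation}\label{eq:rays}
|f_n(\lambda)|\le\frac{C_2}{1+\sigma_n|\lambda|}\quad\text{for }\arg\lambda=\pm(\pi-\phi).
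\end{equation}
Then $\|P_n\Sg^{s/2}\|\le C(1+\sigma_n)^{\omega}$, with $C$ depending only on $C_1,C_2$. If $\phi>\pi/2$, then \eqref{eq:rays} holds for all parameter sequences, with $C_2=1/|\cos\phi|$.
\end{lem}

\section{Asymptotic Analysis of the Kalman Filter}\label{se_kf}

A stable Kalman filter does not feel the gap $\Delta$: the bounds of \cite{ILLS} persist. This gives the benchmark for the next section.

\begin{thm}\label{thm:kf}
Let Assumptions \ref{a1} and \ref{a2} hold. Under Data Model 1,
\[
\E\|m_n-\true\|^2\le C\Big(\frac\alpha n\Big)^{s\mu}\|\true\|_s^2+V_n,
\]
where $V_n=n\gamma^2\tr\big(\Sg H(\alpha I+nH)^{-2}\big)\le\frac{\gamma^2}{\alpha}\tr(\Sg)$. Under Data Model 2 the same bound holds with $nV_n$ in place of $V_n$. If Assumption \ref{a3} also holds and $\alpha=N^{\frac{2(\beta-\epsilon)}{1+2\beta+2p}}$, then under Data Model 1
\begin{equation}\label{eq:minimax}
\E\|m_N-\true\|^2\le C\big(\|\true\|_s^2+\gamma^2\big)N^{-\frac{2\beta}{1+2\beta+2p}}.
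\end{equation}
\end{thm}

\section{Asymptotic Analysis of 3DVAR}\label{se_3dvar}

\subsection{The Smoothness Threshold}

The next two theorems are the main results. We write $x_+=\max(x,0)$.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $s_L<\vartheta<1$. For every parameter sequence and every $n$,
\begin{equation}\label{eq:upper}
\|P_n\true\|^2\le\mathcal B_n:=C(1+\sigma_n)^{-s\mu+\Delta(\vartheta-s)_+}\|\true\|_s^2 .
\end{equation}
Under Data Model 2, $\E\|\zeta_n-\true\|^2\le\mathcal B_n+\gamma^2\sigma_n\tr(\Sg)$. Under Data Model 1, classical and averaged 3DVAR satisfy
\[
\E\|\zeta_n-\true\|^2\le\mathcal B_n+\frac{\gamma^2}{2\alpha}\tr(\Sg),\qquad
\E\|\bar\zeta_n-\true\|^2\le4\mathcal B_n+4V_n .
\]
If $s>s_L$, in particular if $s\ge1/2$, then $P_n\true\to0$ whenever $\sigma_n\to\infty$. In that case, under Assumption \ref{a3}, $\bar\zeta_N$ satisfies \eqref{eq:minimax} with the same choice of $\alpha$.
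\end{thm}

\begin{thm}\label{thm:lower}
Let Assumption \ref{a3} hold, and let $0\le b<a$, $L>1$ and $\delta,\gamma>0$. There is a compact injective $A:X\to X$ that satisfies Assumptions \ref{a1}(i) and \ref{a2}, has singular values $\asymp i^{-p}$, and has the following properties for every $0\le s<s_L$.

Under Data Model 1 the rate \eqref{eq:minimax} of the Kalman filter is minimax over $\{\|u\|_s\le1\}$. On the other hand, put
\[
E=-s\mu+\Delta(s_L-s)-\delta .
\]
There are one truth with $\|\true\|_s<\infty$ and constants $c_*,\sigma_*>0$ such that, for all $n$ and all $\alpha_1,\dots,\alpha_n>0$:
\begin{description}
\item[(i)] if $\sigma_n\ge\sigma_*$ and $\max_{j\le n}h_j\le c_*\sigma_n/\ln\sigma_n$, then $\|P_n\true\|^2\ge\sigma_n^{E}$;
\item[(ii)] if $\sigma_n\ge\sigma_*$, then $\E\|\zeta_n-\true\|^2\ge\sigma_n^{E}$ under Data Model 1;
\item[(iii)] if $E>0$, then $\E\|\zeta_n-\true\|^2\ge c_*$ under Data Model 1.
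\end{description}
For $\alpha_j\equiv\alpha$, these statements also hold for $\bar P_n$ and $\bar\zeta_n$.
\end{thm}

\begin{remark}
\begin{itemize}
\item (i) Since $\vartheta\downarrow s_L$ and $\delta\downarrow0$ are allowed, the two exponents match. For $b<a<\infty$ and $L>1$ the bias of 3DVAR therefore has three regimes:
\[
\begin{array}{ll}
s<\frac{a-b}{a+1}\,s_L: & \text{it can blow up algebraically;}\\[3pt]
\frac{a-b}{a+1}\,s_L<s<s_L: & \text{it tends to zero, but can miss the Kalman rate;}\\[3pt]
s>s_L: & \text{it obeys the Kalman bound.}
\end{array}
\]
The first regime is non-empty however close $b$ is to $a$ and $L$ is to $1$.
\item (ii) Taking $b=0$ and letting $a,L\to\infty$ and $\delta\to0$ gives $E\to1/2-s$. Together with Theorem \ref{thm:upper} for $a=\infty$, $b=0$, this proves the claims about $1/2$ in the Introduction.
\item (iii) For classical 3DVAR the restriction on $h_j$ in Theorem \ref{thm:lower}(i) reads $n\ge c_*^{-1}\ln(n/\alpha)$. It holds for large $n$ if $\alpha$ is fixed or is a power of $n$. The blow-up then occurs even with noise-free data. It is thus distinct from the variance effects discussed in \cite{ILLS,JS}.\hfill$\diamondsuit$
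\end{itemize}
\end{remark}

Theorem \ref{thm:upper} follows from Lemma \ref{lem:contour} and the next two lemmas. Theorem \ref{thm:lower} uses the construction of Section \ref{se_ex}.

\begin{lem}[Widening the sector]\label{lem:widen}
Under the hypotheses of Theorem \ref{thm:upper} there is $\phi_1\in(\pi/2,\pi)$ such that
\[
\|R(z)\Sg^{s/2}\|^2\le C(1+|z|)^{-s\mu+\Delta(\vartheta-s)_+},\qquad|\arg z|\le\phi_1 .
\]
\end{lem}

\begin{lem}[Variance for 3DVAR]\label{lem:var}
Under Data Model 2 the variance of $\zeta_n$ is at most $\gamma^2\sigma_n\tr(\Sg)$. Under Data Model 1 with $\alpha_j\equiv\alpha$, the variances of $\zeta_n$ and $\bar\zeta_n$ are at most $\frac{\gamma^2}{2\alpha}\tr(\Sg)$ and $4V_n$, respectively.
\end{lem}

\subsection{Variant of 3DVAR for Data Model 2}

Under Data Model 1 no choice of parameters avoids Theorem \ref{thm:lower}. Under Data Model 2 the noise is small and large steps $h_j$ are affordable. There the loss can be removed.

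\begin{thm}\label{thm:variant}
For a non-increasing sequence $\{\alpha_n\}$ the following are equivalent:
\begin{description}
\item[(a)] $\sup_n\alpha_n\sigma_n<\infty$;
\item[(b)] $P_n\true\to0$ for every pair $(A,\Sg)$ satisfying Assumption \ref{a2} and every $\true\in X$.
\end{description}
If (a) and Assumptions \ref{a1} and \ref{a2} hold, then under Data Model 2
\begin{equation}\label{eq:dm2}
\E\|\zeta_n-\true\|^2\le C\sigma_n^{-s\mu}\|\true\|_s^2+\gamma^2\sigma_n\tr(\Sg).
\end{equation}
\end{thm}

The geometric sequence $\alpha_n=\alpha q^{n-1}$, $0<q<1$, satisfies (a), and no sequence $\alpha n^{-k}$ with $k\ge0$ does. So the geometric variant, whose variance bound under Data Model 1 blows up in \cite{ILLS}, is as stable as the Kalman filter under Data Model 2.

\subsection{Severely Ill-Posed Problems}

The loss also requires many eigenvalues of comparable size. The next result applies, for example, if the eigenvalues of $H$ are $\asymp e^{-ci}$.

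\begin{thm}\label{thm:severe}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that the number of distinct eigenvalues of $H$ in $[x,2x]$ is bounded over $x>0$. Then, for every parameter sequence,
\[
\|P_n\true\|^2\le C(1+\sigma_n)^{-s\mu}\|\true\|_s^2 ,
\]
and $P_n\to0$ strongly on $X$ if $\sigma_n\to\infty$.
\end{thm}

This is an analogue of the Hardy--Littlewood high indices theorem. The use of a Blaschke product in its proof follows Hal\'asz's approach to that theorem; see \cite{Ko}.

\section{The Extremal Problems}\label{se_ex}

\subsection{Set-Up}

We need matrices with positive spectrum that behave as if their spectrum reached into the left half-plane. Fix $\theta\in(\pi/2,\pi)$ and $\ell>0$. Define $0<v_0<g$ by
\[
\ell\sinh v_0=\pi/2,\qquad \ell\sinh g=\theta .
\]
Let $d(\xi)=\exp(\ell\cos\xi)$ and $\Omega=\{d(\xi):|{\rm Im}\,\xi|\le g\}$. Since
\begin{equation}\label{eq:arg}
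\arg d(x+\im v)=-\ell\sin x\,\sinh v ,
\end{equation}
$\Omega$ is a compact subset of the sector $|\arg\lambda|\le\theta$.

For an integer $r\ge1/g$, index $\mathbb R^{2r}$ by $-r<k\le r$ and let $S$ be the cyclic shift. Put
\[
D_r=\exp\Big(\frac\ell2(S+S^{-1})\Big),\quad W_r={\rm diag}(w_k),\quad
w_k^{-2}=\sum_{j\in\mathbb Z}\frac1{\cosh(2g(k+2rj))},
\]
with $w_k>0$. The matrix $D_r$ is symmetric, with spectrum in $[e^{-\ell},e^\ell]$. The term $j=0$ and a geometric series give
\begin{equation}\label{eq:w}
\tfrac18e^{2g|k|}\le w_k^2\le e^{2g|k|}.
\end{equation}
If $f$ is holomorphic near $\Omega$ and $f(d(\xi))=\sum_kF_ke^{\im k\xi}$, then $F_k=F_{-k}$ and
\begin{equation}\label{eq:alias}
f(D_r)_{k,k'}=\sum_{j\in\mathbb Z}F_{k-k'+2rj}.
\end{equation}

\begin{lem}[The Kalman filter on a block]\label{lem:blockK}
If $f$ is holomorphic near $\Omega$, then $\|W_rf(D_r)W_r^{-1}\|\le\sup_\Omega|f|$. In particular,
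\[
\|W_r(I+tD_r)^{-1}W_r^{-1}\|\le1/\sin\theta\qquad\text{for all }t>0 .
\]
\end{lem}

\begin{lem}[3DVAR on a block]\label{lem:block3}
Let $v_0<v_1<g$ and $0<\chi<1/3$. There are $\kappa,c_1,\tau_0,C>0$ with the following property. Let $\tau\ge\tau_0$ and $r\ge(1+\chi)\kappa\tau$, and let $f$ be holomorphic near $\Omega$ with
\begin{equation}\label{eq:close}
\big|\ln|f(\lambda)|+\tau\,{\rm Re}\,\lambda\big|\le c_1\tau\quad\text{on }\Omega .
\end{equation}
Then there is an integer $k$ with $(1-\chi)\kappa\tau<k<r$ and
\[
|f(D_r)_{k,0}|\ge\frac{e^{-v_1k}}{C\tau}.
\]
\end{lem}

Conjugation by $W_r$ multiplies this entry by about $e^{gk}$. Since $g>v_1$, the result is exponentially large.

\subsection{The Forward Operator}\label{se_A}

Let Assumption \ref{a3} hold, with $0<b<a$, $L>1$ and $\pi/2<\theta<\pi-\phi_L$. Put
\[
q=(L\sin\theta)^{-2}<1,\qquad \rho_r=e^{-2gr/\Delta},\qquad x_{r,k}=\rho_r^\nu w_k^2 .
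\]
By \eqref{eq:w}, $\rho_r^\nu/8\le x_{r,k}\le\rho_r^\mu$. For $r\ge r_0$ and $-r<k\le r$ we select distinct indices $i(r,k)$ with
\begin{equation}\label{eq:select}
q\,x_{r,k}\le\lambda_{i(r,k)}\le x_{r,k}.
\end{equation}
For large $r_0$ this can be done greedily, in decreasing order of $x_{r,k}$. Indeed, for small $x$ at most $C\ln^2(1/x)$ pairs have $x_{r,k}\ge x$, while at least $cx^{-1/(1+2\epsilon)}$ of the $\lambda_i$ lie in $[qx,x]$. These constants do not depend on $r_0$. The same count shows that only $O(\ln^2J)$ of the first $J$ indices are selected. We call the other indices {\em free}.

Let $X_r$ be the span of the $e_{i(r,k)}$, $-r<k\le r$, and let $\Sigma_{(r)}$ be the restriction of $\Sg$ to $X_r$. Define
\begin{equation}\label{eq:A}
A=\rho_r^{1/2}D_r^{1/2}\Sigma_{(r)}^{-1/2}\ \text{ on }X_r,\qquad Ae_i=i^{-p}e_i\ \text{ for free }i .
\end{equation}
On $X_r$ we have $H=\rho_rD_r$ and $M=\Sigma_{(r)}^{1/2}H\Sigma_{(r)}^{-1/2}$. By \eqref{eq:select},
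\begin{equation}\label{eq:sim}
f(M)|_{X_r}=Q_rW_r\,f(\rho_rD_r)\,W_r^{-1}Q_r^{-1},
\end{equation}
where $Q_r$ is diagonal with entries in $[\sqrt q,1]$. Thus \eqref{eq:A} is the diagonal model of \cite{KVZ,ILLS}, altered on a very thin set of coordinates.

\section{Conclusions}\label{se_con}

\begin{itemize}
\item The covariance update does stabilize the filter. Stability of 3DVAR implies that of the Kalman filter, and the converse fails for an arbitrarily small gap in the link condition.
\item If the Kalman filter is consistent for every truth, freezing the covariance costs nothing in the bias rate for $1/2\le s\le1$. For a given stability constant the sharp threshold is $s_L$.
\item For sufficiently rough truths under Data Model 1, neither tuning nor averaging is a remedy. Under Data Model 2, geometrically decreasing parameters are.
\item The exponents are sharp up to an arbitrarily small $\delta$, and we have not decided whether a subalgebraic loss occurs at $s=s_L$. The lower bounds concern deterministic parameters. The extremal operators are constructed, and we do not know whether a standard PDE model shows the same effect.
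\end{itemize}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop}]
By \eqref{eq:errK} the variance is $V_n$. The function $n\lambda/(\alpha+n\lambda)^2$ is at most $1/\alpha$ and tends to zero for each $\lambda>0$. Since $\Sg$ is trace class, $V_n\to0$ by dominated convergence. By \eqref{eq:R}, $R(t)\to0$ strongly on the dense set $\mathcal R(\Sg^{1/2})$ as $t\to\infty$. By the Banach--Steinhaus theorem, convergence for every truth is therefore equivalent to $L':=\sup_n\|R(n/\alpha)\|<\infty$.

For $t>0$ and $z\ne0$ we have
\begin{equation}\label{eq:neumann}
I+zM=\frac zt(I+tM)\Big[I-\Big(1-\frac tz\Big)R(t)\Big].
\end{equation}
With $t=n/\alpha$ and $n\ge2L'$, a Neumann series gives $\|R(z)\|\le2L'$ for $n/\alpha\le z\le(n+1)/\alpha$. As $R$ is continuous on $[0,\infty)$, the first claim follows.

Let $T=R(1/\alpha)$. If the bias of classical 3DVAR is bounded for every truth, then $\sup_k\|T^k\|<\infty$. Summing a geometric series gives
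\[
R(n/\alpha)=\frac1n\sum_{k\ge1}\Big(1-\frac1n\Big)^{k-1}T^k .
\]
This is a convex combination of the $T^k$, so $L'<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Assumption \ref{a1}(i) gives $c\Sg^{a+1}\le H\le C\Sg^{b+1}$. Powers with exponent in $[0,1]$ are operator monotone (the Heinz inequality), so
\[
\|\Sg^{1/2}x\|\le C\|H^{\mu/2}x\|,\qquad\|H^{\nu/2}x\|\le C\|\Sg^{1/2}x\| .
\]
The first of these is trivial when $a=\infty$. For $|\arg z|\le\phi$ and $\lambda\ge0$,
\begin{equation}\label{eq:cos}
|1+z\lambda|\ge\cos(\phi/2)\,(1+|z|\lambda).
\end{equation}
Hence \eqref{eq:R} gives, with suprema over $0<\lambda\le\|H\|$,
\begin{align*}
\|R(z)\Sg^{1/2}\|&\le C\sup_\lambda\frac{\lambda^{\mu/2}}{1+|z|\lambda}\le C(1+|z|)^{-\mu/2},\\
\|(I-R(z))\Sg^{1/2}x\|&\le C\sup_\lambda\frac{|z|\lambda^{1-\Delta/2}}{1+|z|\lambda}\,\|H^{\nu/2}x\|\le C|z|^{\Delta/2}\|\Sg^{1/2}x\| .
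\end{align*}
By density, $\|R(z)\|\le C(1+|z|)^{\Delta/2}$. For any bounded $U$, the three lines theorem applied to $\xi\mapsto U\Sg^{\xi/2}$ gives
\begin{equation}\label{eq:interp}
\|U\Sg^{s/2}\|\le\|U\|^{1-s}\|U\Sg^{1/2}\|^s .
\end{equation}
This proves \eqref{eq:wide}.

For $|\arg z|\le\phi_0$, take $t={\rm Re}\,z$ in \eqref{eq:neumann}. Then $|1-t/z|\le\sin\phi_0<1/L$, so $\|R(z)\|\le L/(1-L\sin\phi_0)$. Now \eqref{eq:interp} gives \eqref{eq:narrow}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contour}]
Write $\sigma=\sigma_n$, and let $\Gamma$ be the boundary of
\[
\{|\lambda|<1/(2\sigma)\}\cup\{|\arg\lambda|<\pi-\phi\}.
\]
This region contains $[0,\infty)$, and hence the spectrum of $M$. Its closure contains no pole of $f_n$, because $\alpha_j\ge1/\sigma$. Since $f_n(\lambda)(\lambda-M)^{-1}=O(|\lambda|^{-2})$ at infinity, Cauchy's formula gives
\[
P_n\Sg^{s/2}=\frac1{2\pi\im}\int_\Gamma f_n(\lambda)R(-1/\lambda)\Sg^{s/2}\,\frac{d\lambda}\lambda .
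\]
On $\Gamma$ we have $|\arg(-1/\lambda)|\le\phi$. On the circular part $|f_n|\le(1-\sigma|\lambda|)^{-1}=2$, so this part contributes at most $2C_1(1+2\sigma)^{\omega}$. On the rays put $x=\sigma|\lambda|\ge1/2$. The ratio $(1+\sigma/x)/(1+\sigma)$ lies between $1/(1+x)$ and $2$. The rays therefore contribute at most
\[
C_1C_2\int_{1/2}^\infty\frac{(1+\sigma/x)^{\omega}}{1+x}\,\frac{dx}x
\le2C_1C_2(1+\sigma)^{\omega}\int_{1/2}^\infty\frac{dx}{x\sqrt{1+x}} .
\]
Finally, if $\phi>\pi/2$, then on the rays
\[
|f_n(\lambda)|^{-1}\ge\prod_j(1+h_j{\rm Re}\,\lambda)\ge1+\sigma|\lambda||\cos\phi| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kf}]
The bias is bounded by \eqref{eq:narrow} at $z=n/\alpha$. By \eqref{eq:errK} the variances in the two data models are $V_n$ and $nV_n$, and
\[
V_n\le\gamma^2\tr\big(\Sg(\alpha I+nH)^{-1}\big)\le\gamma^2\tr(\Sg)/\alpha .
\]
Under Assumption \ref{a3} we use $H\ge c\Sg^{a+1}$. For any $J\ge1$ this gives
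\[
V_N\le\gamma^2\sum_i\frac{\lambda_i}{\alpha+cN\lambda_i^{a+1}}
\le C\gamma^2\Big(\frac{J^{1+2p}}N+\frac{J^{-2\epsilon}}\alpha\Big).
\]
Take $J=N^{1/(1+2\beta+2p)}$. Both terms in the bracket, and also $(\alpha/N)^{s\mu}$, then equal $N^{-2\beta/(1+2\beta+2p)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:widen}]
The inequality $\vartheta>s_L$ says that $(1-\vartheta)\phi_L+\vartheta\pi>\pi/2$. Choose $0<\phi_0<\phi_L<\phi<\pi$ with
\[
\phi_1:=(1-\vartheta)\phi_0+\vartheta\phi>\pi/2 .
\]
Put $s'=(s-\vartheta)_+/(1-\vartheta)$ and $s''=\min(1,s/\vartheta)$. Both lie in $[0,1]$, and
\[
(1-\vartheta)s'+\vartheta s''=s,\qquad\vartheta(1-s'')=(\vartheta-s)_+ .
\]
Fix $z$ with $\arg z=\psi\phi_1$, where $|\psi|\le1$. On the strip $0\le{\rm Re}\,\xi\le1$ define
\begin{gather*}
z(\xi)=|z|\exp\big(\im\psi[(1-\xi)\phi_0+\xi\phi]\big),\\
\Phi(\xi)=e^{(\xi-\vartheta)^2}R(z(\xi))\,\Sg^{((1-\xi)s'+\xi s'')/2}.
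\end{gather*}
We have $|\arg z(\xi)|\le\phi$ on the strip, and $|\arg z(\xi)|\le\phi_0$ on its left edge. The ratio $(1+|z(\xi)|)/(1+|z|)$ lies between $e^{-\pi|{\rm Im}\,\xi|}$ and $e^{\pi|{\rm Im}\,\xi|}$, and the Gaussian factor absorbs this. Thus $\Phi$ is bounded, strongly continuous, and holomorphic inside the strip. Imaginary powers of $\Sg$ are unitary, so Lemma \ref{lem:res} gives
\[
\|\Phi(\xi)\|^2\le
\begin{cases}
C(1+|z|)^{-s'\mu},&{\rm Re}\,\xi=0,\\
C(1+|z|)^{-s''\mu+(1-s'')\Delta},&{\rm Re}\,\xi=1,
\end{cases}
\]
with $C$ independent of $z$. Since $\Phi(\vartheta)=R(z)\Sg^{s/2}$, the three lines theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
These computations are of the same kind as those in \cite{ILLS,JS}. Telescoping gives
\[
q_n(\lambda):=\sum_{j=1}^nh_j\prod_{l=j}^n(1+h_l\lambda)^{-1}=\frac{1-f_n(\lambda)}\lambda\le\min(\sigma_n,1/\lambda).
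\]
By \eqref{eq:err3}, the variance under Data Model 2 is $\gamma^2\tr(\Sg Hq_n(H)^2)\le\gamma^2\sigma_n\tr(\Sg)$. Under Data Model 1 the bound for classical 3DVAR follows from
\[
\sum_{j\ge0}\frac{\lambda\alpha^{2j}}{(\alpha+\lambda)^{2j+2}}=\frac1{2\alpha+\lambda},\qquad\lambda>0 .
\]
The variance of $\bar\zeta_n$ is $\gamma^2n^{-2}\sum_{j=1}^n\tr(\Sg Hq_j(H)^2)$. It is at most $4V_n$, because $q_j(\lambda)\le2n/(\alpha+n\lambda)$ for $j\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $2\omega=-s\mu+\Delta(\vartheta-s)_+$, so that $|\omega|\le1/2$. Lemmas \ref{lem:contour} and \ref{lem:widen} give \eqref{eq:upper}. For $k\le n$ we have $(1+k/\alpha)^{\omega}\le(n/k)^{1/2}(1+n/\alpha)^{\omega}$. Averaging over $k$ gives $\|\bar P_n\true\|^2\le4\mathcal B_n$. Lemma \ref{lem:var} completes the MSE bounds.

If $s>s_L$, choose $\vartheta<s$. Then the operators $P_n\Sg^{s/2}$ are uniformly bounded. When $\sigma_n\to\infty$ they tend to zero on the dense set $\mathcal R(\Sg^{(1-s)/2})$, because $P_n\Sg^{1/2}=\Sg^{1/2}f_n(H)$ and $0<f_n(\lambda)\le(1+\sigma_n\lambda)^{-1}$. Hence $P_n\true\to0$. The last claim follows from the bound on $V_N$ in the proof of Theorem \ref{thm:kf}.
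\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blockK}]
Let $\mathcal H$ be the space of functions $G(\xi)=\sum_kG_ke^{\im k\xi}$ with
\[
\|G\|_{\mathcal H}^2=\sum_k|G_k|^2\cosh(2gk)<\infty .
\]
By Parseval's identity, this is the mean of $|G|^2$ over the two lines ${\rm Im}\,\xi=\pm g$. Multiplication by $F=f\circ d$ therefore has norm at most $\sup_\Omega|f|$ on $\mathcal H$.

Define $(\mathcal QG)_k=\sum_jG_{k+2rj}$ for $-r<k\le r$. The Cauchy--Schwarz inequality and its equality case give
\[
\min\{\|G\|_{\mathcal H}:\mathcal QG=x\}=\|W_rx\| .
\]
By \eqref{eq:alias}, $\mathcal Q(FG)=f(D_r)\mathcal QG$. Taking $G$ to be the minimizer for $x$, we obtain
\[
\|W_rf(D_r)x\|\le\|FG\|_{\mathcal H}\le\sup_\Omega|f|\;\|W_rx\| .
\]
For the last claim, note that $|1+t\lambda|\ge\sin\theta$ when $|\arg\lambda|\le\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block3}]
We locate the dominant Fourier coefficients by exponential tilting, as in large deviation lower bounds. Let
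\[
\Lambda(v)=\max_{x\in\mathbb R}\big(-{\rm Re}\,d(x+\im v)\big).
\]
This function is even, and it is convex by the three lines theorem for $e^{-d}$. Clearly $\Lambda(0)<0$, and $\Lambda(v_0)=0$ by \eqref{eq:arg}. Pick $v\in(v_0,v_1)$ at which $\Lambda$ is differentiable. By convexity, $\Lambda(v)>0$ and $\kappa:=\Lambda'(v)>0$. By differentiability there are $t>0$ and $0<c_1\le\Lambda(v)$ such that $0<v-t<v+t<g$ and
\begin{equation}\label{eq:tilt}
\begin{aligned}
\Lambda(v+t)-t(1+\chi)\kappa&\le\Lambda(v)-3c_1,\\
\Lambda(v-t)+t(1-\chi)\kappa&\le\Lambda(v)-3c_1 .
\end{aligned}
\end{equation}

Let $F_k$ be the Fourier coefficients of $f\circ d$. Shifting the line of integration and using \eqref{eq:close},
\[
|F_k|\le\exp\big(\tau(\Lambda(v')+c_1)-|k|v'\big),\qquad0\le v'\le g .
\]
Let $\mathcal W=\{k:(1-\chi)\kappa\tau<|k|<(1+\chi)\kappa\tau\}$. Use $v'=v+t$ for $|k|$ above this window, and $v'=v-t$ for $|k|$ below it. By \eqref{eq:tilt},
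\begin{equation}\label{eq:tail}
\sum_{k\notin\mathcal W}|F_k|e^{|k|v}\le Ce^{\tau(\Lambda(v)-2c_1)} .
\end{equation}
On the other hand, by \eqref{eq:close},
\[
\sum_k|F_k|e^{|k|v}\ge\max_x|f(d(x+\im v))|\ge e^{\tau(\Lambda(v)-c_1)} .
\]
The window has $O(\tau)$ elements and $F_k=F_{-k}$. So for large $\tau$ there is a positive $k\in\mathcal W$ with
\[
|F_k|\ge(C\tau)^{-1}e^{\tau(\Lambda(v)-c_1)}e^{-kv} .
\]
We have $k<r$. Each index $k+2rj$ with $j\ne0$ has modulus greater than $r$, and so lies outside $\mathcal W$. By \eqref{eq:tail}, these indices contribute at most $Ce^{\tau(\Lambda(v)-2c_1)}e^{-kv}$ to \eqref{eq:alias}. For large $\tau$ this is at most $|F_k|/2$. Since $\Lambda(v)\ge c_1$ and $v<v_1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $b>0$. Indeed, increasing $b$ strengthens Assumption \ref{a1}(i), and a small increase changes $E$ by an arbitrarily small amount, uniformly in $s$.

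{\em Step 1: parameters.} Put
\[
\Theta=(1-3\chi)\,e^{-2g/\Delta}\,(1-v_1/g)>0 .
\]
As $\ell\to\infty$ we have $g\to0$ and $v_0/g\to\pi/(2\theta)$. As $\theta\uparrow\pi-\phi_L$ we have $1-\pi/(2\theta)\to s_L$. We can therefore choose $\theta$, $\ell$, $v_1$ and $\chi$, in this order, so that $\Theta>s_L-\delta/2$. Let $A$ be given by \eqref{eq:A}.

{\em Step 2: the assumptions.} For $x\in X_r$ we have $\|Ax\|^2\asymp\rho_r\|\Sigma_{(r)}^{-1/2}x\|^2$, uniformly in $r$. Each eigenvalue $\lambda$ of $\Sigma_{(r)}$ lies in $[q\rho_r^\nu/8,\rho_r^\mu]$, so $\lambda^a\le\rho_r/\lambda\le C\lambda^b$. Thus $A^*A$ is comparable to a diagonal operator whose $i$th entry lies in $[\lambda_i^a,C\lambda_i^b]$, and equals $\lambda_i^a=i^{-2p}$ for free $i$. This gives Assumption \ref{a1}(i), compactness and injectivity.

Only $O(\ln^2(1/x))$ entries with selected indices exceed a small $x$. By the min-max principle, the singular values of $A$ are therefore $\asymp i^{-p}$. By \eqref{eq:sim} and Lemma \ref{lem:blockK}, $\|R(t)\|\le q^{-1/2}/\sin\theta=L$.

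{\em Step 3: the minimax rate.} Let $J=\lceil N^{1/(1+2\beta+2p)}\rceil$, with $N$ large. At least $J/2$ indices in $(J,2J]$ are free. Give $u$ the coordinates $\pm(2J)^{-\beta-1/2}$ at these indices, with independent fair signs, and zero elsewhere. Then $\|u\|_s\le1$. The signs are observed in independent Gaussian experiments whose squared signal-to-noise ratios are $Ni^{-2p}(2J)^{-2\beta-1}/\gamma^2\le\gamma^{-2}$. The Bayes risk is thus at least $c(\gamma)J^{-2\beta}$, which matches \eqref{eq:minimax}.

{\em Step 4: proof of (i).} Take
\[
\true=\sum_{r\ge r_0}r^{-1}\lambda_{i(r,0)}^{s/2}\,e_{i(r,0)},
\]
so that $\|\true\|_s<\infty$. The numbers $t_r=r/((1+\chi)\kappa\rho_r)$ increase to infinity. Given a large $\sigma=\sigma_n$, choose $r$ with $t_{r-1}<\sigma\le t_r$, and put $\tau=\sigma\rho_r$. Then
\begin{equation}\label{eq:tau}
(r-1)e^{-2g/\Delta}<(1+\chi)\kappa\tau\le r,\qquad\tau\asymp r\asymp\ln\sigma .
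\end{equation}
Let $h=\max_{j\le n}h_j$. The hypothesis in (i) gives $h\rho_r\le Cc_*$. Recall that $|\ln(1+x)-x|\le|x|^2$ for $|x|\le1/2$. For small $c_*$, the function $f(\lambda)=f_n(\rho_r\lambda)$ therefore satisfies
\[
\big|\ln|f(\lambda)|+\tau\,{\rm Re}\,\lambda\big|\le\sum_jh_j^2\rho_r^2|\lambda|^2\le h\rho_r\,\tau\sup_\Omega|\lambda|^2\le c_1\tau\quad\text{on }\Omega .
\]
So Lemma \ref{lem:block3} applies. By \eqref{eq:tau}, its index satisfies $k\ge(1-3\chi)e^{-2g/\Delta}r$ once $r\ge1/\chi$. From \eqref{eq:sim} and \eqref{eq:w} we get
\begin{equation}\label{eq:column}
\|P_ne_{i(r,0)}\|\ge\sqrt q\,\frac{w_k}{w_0}\,|f(D_r)_{k,0}|
\ge\frac cr\,e^{(g-v_1)k}\ge\frac cr\,e^{g\Theta r}=\frac cr\,\rho_r^{-\Delta\Theta/2}.
\end{equation}
The spaces $X_r$ are orthogonal and invariant under $P_n$, and $\lambda_{i(r,0)}\asymp\rho_r^\nu$. Since $\rho_r=\tau/\sigma$, it follows that
\[
\|P_n\true\|^2\ge c\,r^{-4}\rho_r^{\,s\nu-\Delta\Theta}\ge c\,(\ln\sigma)^{-5}\sigma^{\Delta\Theta-s\nu}.
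\]
Now $E=\Delta s_L-s\nu-\delta$ and $\Delta\le1$, so $\Delta\Theta-s\nu\ge E+\delta/2$. This proves (i) for large $\sigma_*$.

For classical 3DVAR, $\alpha^{-1}MP_k=P_{k-1}-P_k$, and hence $\sigma M\bar P_n=I-P_n$. By \eqref{eq:sim} and Lemma \ref{lem:blockK}, the norm of $\sigma M$ on $X_r$ is at most $C\tau\le Cr$. Therefore
\[
\|\bar P_ne_{i(r,0)}\|\ge\big(\|P_ne_{i(r,0)}\|-1\big)/(Cr).
\]
The right side of \eqref{eq:column} tends to infinity, so averaging costs only a further logarithmic factor. Thus (i) holds for $\bar P_n$ too.

{\em Step 5: proof of (ii).} By (i) we may assume that $h_j>c_*\sigma/\ln\sigma$ for some $j\le n$. For large $\sigma$ there is a free index $i$ with $1/(2\sigma)\le\lambda_i^{a+1}\le1/\sigma$. By \eqref{eq:err3}, the coefficient of $\langle\eta_j,e_i\rangle$ in $\langle\zeta_n,e_i\rangle$ is
\[
h_j\lambda_i^{1+a/2}\prod_{l=j}^n(1+h_l\lambda_i^{a+1})^{-1}\ge e^{-1}h_j\lambda_i^{1+a/2}.
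\]
The noises are independent, so the variance is at least
\[
c\gamma^2h_j^2\sigma^{-1-\mu}\ge c\gamma^2\sigma^{1-\mu}/\ln^2\sigma .
\]
As $E<\Delta/2<1-\mu$, this exceeds $\sigma^E$ for large $\sigma_*$. For $\bar\zeta_n$ take $j=1$. The lower bound on the coefficient then holds for each of $\zeta_1,\dots,\zeta_n$, and hence for their mean.

{\em Step 6: proof of (iii).} By (ii) only $\sigma_n<\sigma_*$ remains. In this range $f_k(\lambda)\ge e^{-\sigma_*\|H\|}$ on the spectrum of $H$, for all $k\le n$. By \eqref{eq:sim}, the restrictions of $P_n$ and $\bar P_n$ to the fixed space $X_{r_0}$ have uniformly bounded inverses. The component of $\true$ in $X_{r_0}$ is non-zero, so the bias is bounded below. Decreasing $c_*$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variant}]
Assume (a) and let $K=\sup_n\alpha_n\sigma_n$. Then $h_j\ge\sigma_j/K$ and $\sigma_{j-1}\le(1-1/K)\sigma_j$. Fix $0<\phi_0<\phi_L$ and let $\arg\lambda=\pm(\pi-\phi_0)$. We split the factors $|1+h_j\lambda|$, $j<n$, into three groups.
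\begin{itemize}
\item Those with $\sigma_j|\lambda|\le1/2$ form an initial segment. Their product is at least $1-\sum h_j|\lambda|\ge1/2$.
\item Those with $\sigma_j|\lambda|\ge2K$ have $h_j|\lambda|\ge2$, so each is at least $1$.
\item The number of remaining factors is bounded in terms of $K$, since $\sigma_j$ grows geometrically. Each is at least $\sin(\phi_0/2)$, by \eqref{eq:cos}.
\end{itemize}
Also $|1+h_n\lambda|\ge\sin(\phi_0/2)(1+\sigma_n|\lambda|/K)$. So \eqref{eq:rays} holds with $\phi=\phi_0$, uniformly in $n$. Lemma \ref{lem:contour} and \eqref{eq:narrow} give $\|P_n\Sg^{s/2}\|^2\le C(1+\sigma_n)^{-s\mu}$. With Lemma \ref{lem:var} this proves \eqref{eq:dm2}. The case $s=0$, $a=\infty$, $b=0$, together with the density argument in the proof of Theorem \ref{thm:upper}, gives (b).

Now suppose that (a) fails. Since $h_n$ is non-decreasing, $\max_{j\le n}h_j/\sigma_n\to0$ along a subsequence. Along it, $\sigma_n\to\infty$ and $f_n(\lambda/\sigma_n)\to e^{-\lambda}$ for each $\lambda\ge0$. Fix any admissible $\theta,\ell,v_1,\chi$ and put $\tau_r=r/((1+\chi)\kappa)$. Lemma \ref{lem:block3} and \eqref{eq:w} show that $\|W_re^{-\tau_rD_r}W_r^{-1}\|\to\infty$.

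For each large $r$, choose $n_r$ in the subsequence and set
\[
\rho=\tau_r/\sigma_{n_r},\qquad\Sigma_{(r)}=\rho^{1/2}W_r^2,\qquad A_{(r)}=\rho^{1/4}D_r^{1/2}W_r^{-1}.
\]
Then $\Sigma_{(r)}A_{(r)}^*A_{(r)}=\rho W_rD_rW_r^{-1}$. Take $n_r$ so large that $\tr(\Sigma_{(r)})\le2^{-r}$, $\|A_{(r)}\|\le2^{-r}$ and
\[
\big\|W_r\big(f_{n_r}(\rho D_r)-e^{-\tau_rD_r}\big)W_r^{-1}\big\|\le1 .
\]
The direct sums define a trace class $\Sg$ and a compact $A$, both injective. By Lemma \ref{lem:blockK} they satisfy Assumption \ref{a2} with $L=1/\sin\theta$. But $\|P_{n_r}\|\to\infty$, so (b) fails by the uniform boundedness principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:severe}]
Write the distinct eigenvalues of $H$ as $t_j^{-2}$, with $t_j>0$. The hypothesis gives
\begin{equation}\label{eq:sparse}
\sum_j\frac1{t_j}<\infty,\qquad\sup_{x>0}\sum_j\min\Big(\frac{t_j}x,\frac x{t_j}\Big)<\infty .
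\end{equation}
So the Blaschke product $\Pi(\xi)=\prod_j(\im t_j-\xi)/(\im t_j+\xi)$ converges for ${\rm Im}\,\xi\ge0$. Each factor has modulus at most one there, and exactly one on $\mathbb R$. By \eqref{eq:R},
\begin{align*}
|\Pi(\xi)|\,\|R(\xi^2)-I\|&\le C\,|\Pi(\xi)|\sup_j\frac{|\xi|^2t_j}{|\xi-\im t_j||\xi+\im t_j|}\\
&\le C\sup_j\frac{|\xi|^2t_j}{|\xi+\im t_j|^2}\le C|\xi| .
\end{align*}
Hence the singularities of $\Pi(\xi)R(\xi^2)$ at the points $\im t_j$ are removable. This function grows at most linearly in the upper half-plane and has norm at most $L$ on $\mathbb R$. By the Phragm\'en--Lindel\"of principle,
\[
\|R(\xi^2)\|\le L/|\Pi(\xi)| .
\]
If $\arg\xi\in[0,3\pi/8]\cup[5\pi/8,\pi]$, then $|\im t_j-\xi|^2\ge c(t_j^2+|\xi|^2)$. By \eqref{eq:sparse},
\[
|\Pi(\xi)|^{-2}=\prod_j\Big(1+\frac{4t_j\,{\rm Im}\,\xi}{|\im t_j-\xi|^2}\Big)
\le\exp\Big(C\sum_j\min\Big(\frac{t_j}{|\xi|},\frac{|\xi|}{t_j}\Big)\Big)\le C .
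\]
Thus $R$ is bounded on $|\arg z|\le3\pi/4$. By \eqref{eq:interp} and the case $s=1$ of \eqref{eq:wide}, the estimate \eqref{eq:narrow} holds on this sector. Lemma \ref{lem:contour} gives the stated bound. Its case $s=0$ and the density argument in the proof of Theorem \ref{thm:upper} give strong convergence.
\end{proof}

\end{document}
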